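# A Short Proof of Saad's Chebyshev Bound for Minimum Residual Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saad bounded the residual of a minimum residual Krylov method by a power of a block matrix applied to a vector. He also determined the spectral radius of that matrix from an ellipse which contains the spectrum of the coefficient matrix and passes through an eigenvalue. We give a simpler proof of this theorem, valid for any two distinct complex foci. The bound follows from a single minimization, and the spectral radius from the parallelogram law, without the Joukowsky map. We also derive Saad's generalized eigenvalue bound for real positive definite matrices directly from the arithmetic-geometric mean inequality.

## 1 Introduction

GMRES [11] and related methods solve a linear system $Ax=b$ by making the residual as short as possible over a subspace of corrections. When $A$ is far from normal, the decrease of this residual is hard to estimate.

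One family of estimates assumes that $A$ is positive definite and looks at a single step. It goes back to Eisenstat, Elman and Schultz [3]; see [6] for refinements. A second family uses polynomials which are small on a set containing the spectrum. These estimates are surveyed in [4], and those based on the field of values are brought up to date in [2]. The best known of them encloses the spectrum in an ellipse. It carries as a factor the condition number of an eigenvector basis, which can be enormous.

The main theorem of Saad's paper [10, Theorem 3.2] avoids this factor. It compares the residual with a sequence $\mathcal B^kw_0$, where $\mathcal B$ is the block matrix of the Chebyshev recurrence, and it gives the spectral radius of $\mathcal B$ in closed form. Saad's proof is the only one known to us. Its first half combines two minimization problems with the monotonicity of the residual norms. Its second half rests on the geometry of the Joukowsky map, quoted from [9]. That geometry also underlies the analysis of the Chebyshev iteration [7], and ellipses play a similar role for momentum methods [1].

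In this note we prove the whole theorem without that geometry. We describe the ellipse by the sum of the distances to its foci. The eigenvalues of $\mathcal B$ solve complex quadratic equations, and the parallelogram law shows that their moduli solve *the same equations, with the complex coefficient replaced by a normalized focal sum*. The spectral radius can then be read off.

The theorem and the matrix $\mathcal B$ are Saad's, and the scalar identity that we use is classical. Our contribution is the shorter route through them. Section 2 treats the other principal bound of [10] in the same spirit. Section 3, which is independent of it, contains the main proof. No result from the literature is assumed beyond elementary linear algebra.

## 2 One-step residual bounds

All norms are Euclidean. Let $x_0$ be an initial guess, let $r_0=b-Ax_0$, and let $S$ be a subspace. The minimum residual $\tilde r$ associated with $S$ satisfies

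$$\|\tilde r\|=\min_{y\in S}\|r_0-Ay\|. \tag{1}$$

In this section the data are real. Let $X$ be a nonzero subspace on which $A$ is positive definite, meaning that $(Ax,x)>0$ for all nonzero $x\in X$. For $\omega>0$ define

$$\gamma(\omega)=\max_{0\ne x\in X}\frac{\|Ax\|^2/\omega+\omega\|x\|^2}{(Ax,x)},\qquad \gamma_{\min}=\inf_{\omega>0}\gamma(\omega). \tag{2}$$

**Theorem 2.1** (Saad). *Let $A$ be real and positive definite on $X$, and assume that both $X$ and $S$ contain $r_0$. Then*

$$\|\tilde r\|\le\sqrt{1-\frac{4}{\gamma_{\min}^2}}\;\|r_0\|. \tag{3}$$

**Proof.** We may assume $r_0\neq0$. For every $\omega>0$, the arithmetic-geometric mean inequality and (2) give

$$2\|Ar_0\|\,\|r_0\|\le\frac{\|Ar_0\|^2}{\omega}+\omega\|r_0\|^2\le\gamma(\omega)\,(Ar_0,r_0).$$

Hence $\cos\angle(r_0,Ar_0)\ge2/\gamma_{\min}$. Restricting $y$ in (1) to the multiples of $r_0$ gives $\|\tilde r\|\le\|r_0\|\sin\angle(r_0,Ar_0)$, and (3) follows. ∎

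For $X=\mathbb R^n$, the number $\gamma(\omega)$ is the largest eigenvalue of the pair $\big(A^TA/\omega+\omega I,\ (A+A^T)/2\big)$. The result is then Theorem 2.1 of [10], which is derived there from a Kantorovich-type lemma with two parameters.

For $X$ a Krylov subspace, write $x=V_my$ in the Arnoldi basis, and let $\bar H_m$ and $H_m$ be the rectangular and square Hessenberg matrices. Then $\|x\|=\|y\|$, $\|Ax\|=\|\bar H_my\|$ and $(Ax,x)=(H_my,y)$, so the result is Theorem 3.3 of [10].

The use of the arithmetic-geometric mean inequality is borrowed from the well-known proof of the Kantorovich inequality; see [8].

## 3 Krylov subspaces and Chebyshev polynomials

From now on $A$ is any real or complex $n\times n$ matrix. Let $r_k$ be the minimum residual for $S=\operatorname{span}\{r_0,Ar_0,\dots,A^{k-1}r_0\}$. By (1), $\|r_k\|$ is the minimum of $\|p(A)r_0\|$ over the polynomials of degree at most $k$ with $p(0)=1$. We may allow complex coefficients even for real data, since discarding their imaginary parts cannot increase the norm. By scaling,

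$$|p(0)|\,\|r_k\|\le\|p(A)r_0\|\qquad\text{whenever }\deg p\le k, \tag{4}$$

the case $p(0)=0$ being trivial.

### 3.1 The main theorem

The Chebyshev polynomials are defined by $T_0=1$, $T_1(z)=z$ and $T_{j+1}(z)=2zT_j(z)-T_{j-1}(z)$. Two consecutive ones have no common zero, for the recurrence would carry such a zero back to $T_0$.

Fix complex numbers $c$ and $d\ne0$ and set, as in [10],

$$\hat A=\frac{cI-A}{d},\qquad \mathcal B=\begin{pmatrix}2\hat A&-I\\ I&0\end{pmatrix},\qquad w_0=\begin{pmatrix}r_0\\ \hat Ar_0\end{pmatrix}. \tag{5}$$

For $a\ge|d|$, the filled ellipse with center $c$, foci $c\pm d$ and major semi-axis $a$ is

$$E(c,d,a)=\{\lambda\in\mathbb C:\ |\lambda-c-d|+|\lambda-c+d|\le2a\}. \tag{6}$$

Its boundary consists of the points where equality holds. This includes the case $a=|d|$, in which the ellipse is a segment.

**Theorem 3.1** (Saad). *Let $\mathcal B$ and $w_0$ be given by (5). For every $m\ge0$,*

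$$\|r_{m+1}\|\le\frac{\|\mathcal B^{m+1}w_0\|}{\sqrt{|T_{m+1}(c/d)|^2+|T_m(c/d)|^2}}. \tag{7}$$

*If $E(c,d,a)$ contains the spectrum of $A$ and has an eigenvalue on its boundary, then*

$$\rho(\mathcal B)=\frac a{|d|}+\sqrt{\frac{a^2}{|d|^2}-1}. \tag{8}$$

*In particular, $\rho(\mathcal B)=1$ when $a=|d|$.*

**Proof.** The blocks of $\mathcal Bw_0$ are $\hat Ar_0$ and $r_0$, and each further multiplication by $\mathcal B$ performs one step of the Chebyshev recurrence. The blocks of $\mathcal B^{m+1}w_0$ are therefore $T_{m+1}(\hat A)r_0$ and $T_m(\hat A)r_0$. Apply (4) with $k=m+1$ to both of them:

$$|T_j(c/d)|\,\|r_{m+1}\|\le\|T_j(\hat A)r_0\|,\qquad j=m,\ m+1.$$

Squaring and adding gives (7).

Next, $\mathcal B\binom uv=\theta\binom uv$ means that $u=\theta v$ and $(\theta^2+1)v=2\theta\hat Av$. For an eigenvector this forces $v\ne0$ and $\theta\ne0$. So the eigenvalues of $\mathcal B$ are exactly the roots of

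$$\theta^2+1=2z\theta, \tag{9}$$

where $z$ ranges over the eigenvalues of $\hat A$. Put $s=\frac12(|z+1|+|z-1|)\ge1$. Since $z=(c-\lambda)/d$ with $\lambda$ an eigenvalue of $A$, the hypothesis on the ellipse says that the largest value of $s$ is $a/|d|$.

By (9) we have $(\theta\pm1)^2=2\theta(z\pm1)$. Taking moduli and using the parallelogram law,

$$|\theta|^2+1=\tfrac12\big(|\theta+1|^2+|\theta-1|^2\big)=2s\,|\theta|. \tag{10}$$

Thus $|\theta|=s\pm\sqrt{s^2-1}$. The two roots of (9) have product $1$, so the larger modulus is $s+\sqrt{s^2-1}$. This increases with $s$, and (8) follows. ∎

For real $c$ and $d>0$ the moduli in (7) and (8) can be dropped, and the statement becomes Theorem 3.2 of [10].

Identity (10) is not new. It is the case $q=1$ of

$$\big|z+\sqrt{z^2-q^2}\big|+\big|z-\sqrt{z^2-q^2}\big|=|z+q|+|z-q|,$$

a classical exercise on the parallelogram law, which we recall from the examples to Chapter III of Hardy [5].

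### 3.2 Comparison with the earlier proof

Both proofs use the block form of the Chebyshev recurrence and the quadratic (9). They differ in what else they need.

For the residual bound, the argument in [10] normalizes two Chebyshev polynomials, compares one with $r_m$ and the other with $r_{m+1}$, and then invokes $\|r_{m+1}\|\le\|r_m\|$. Here both are compared with $r_{m+1}$. The residual $r_m$ never appears, and $T_m(c/d)$ or $T_{m+1}(c/d)$ is allowed to vanish. This is a small economy.

The main saving is in the spectral radius. The argument in [10] solves (9) with a complex square root and then relies on three facts about the map $\theta\mapsto\frac12(\theta+\theta^{-1})$:

1. It sends each circle centered at the origin onto an ellipse with foci $\pm1$.
2. All preimages of a point inside such an ellipse lie inside the outer corresponding circle.
3. The radius of that circle is obtained by applying the inverse map to the major semi-axis.

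The single line (10) replaces all three, and it is proved rather than quoted. It needs no parametrization of the ellipse, no complex square root, and no distinction between interior and boundary eigenvalues. It also gives the modulus of every eigenvalue of $\mathcal B$.

As Saad observes, the parameters in (7) need not come from the spectrum of $A$. Taking them from an ellipse around the Ritz values gives Corollary 3.1 of [10].

## 4 An example

The following matrix illustrates both theorems and shows why the moduli in (7) are needed when the foci are not real. Let

$$A=\begin{pmatrix}c&1\\-1&c\end{pmatrix},\qquad c>0,$$

and let $r_0$ be a real unit vector. Since $(Ar_0,r_0)=c$ and $\|Ar_0\|^2=1+c^2$, we have $\|r_1\|^2=1/(1+c^2)$.

In Theorem 2.1, with $X=\mathbb R^2$, we find $\gamma(\omega)=\big((1+c^2)/\omega+\omega\big)/c$ and $\gamma_{\min}=2\sqrt{1+c^2}/c$. Thus (3) is an equality for $S=\operatorname{span}\{r_0\}$.

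The eigenvalues of $A$ are $c\pm i$, so Theorem 3.1 applies with $d=i$ and $a=1$, and it gives $\rho(\mathcal B)=1$. The matrix $\hat A$ is unitary, and (7) with $m=0$ reads $\|r_1\|^2\le2/(1+c^2)$. Without the moduli, the quantity under the square root in (7) would be $1-c^2$, which is not positive for $c\ge1$.

## 5 Conclusion

Saad's Chebyshev theorem follows from one minimization property, applied to two blocks, and one use of the parallelogram law. His generalized eigenvalue bound for positive definite matrices follows from the arithmetic-geometric mean inequality. The proofs are simpler, but in the setting of [10] the bounds are unchanged. In particular, (8) concerns only the asymptotic growth of the powers of $\mathcal B$ and does not control their transient behavior.

## References

[1] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. Accelerating smooth games by manipulating spectral shapes. arXiv:2001.00602, 2020.

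[2] M. Crouzeix and A. Greenbaum. Update to: Spectral sets: Numerical range and beyond. arXiv:2609.22460, 2026.

[3] S. C. Eisenstat, H. C. Elman, and M. H. Schultz. Variational iterative methods for nonsymmetric systems of linear equations. *SIAM Journal on Numerical Analysis*, 20:345–357, 1983.

[4] M. Embree. How descriptive are GMRES convergence bounds? arXiv:2209.01231, 2022.

[5] G. H. Hardy. *A Course of Pure Mathematics*. Cambridge University Press, tenth edition, 1952.

[6] J. Liesen and P. Tichý. The field of values bound on ideal GMRES. arXiv:1211.5969, 2012.

[7] T. A. Manteuffel. The Tchebychev iteration for nonsymmetric linear systems. *Numerische Mathematik*, 28:307–327, 1977.

[8] V. Pták. The Kantorovich inequality. *American Mathematical Monthly*, 102:820–821, 1995.

[9] Y. Saad. *Iterative Methods for Sparse Linear Systems*. PWS Publishing, 1996.

[10] Y. Saad. Further analysis of minimum residual iterations. Preprint, University of Minnesota, August 3, 1997. Published in *Numerical Linear Algebra with Applications*, 7:67–93, 2000. All numbering and comparisons above refer to the 1997 version.

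[11] Y. Saad and M. H. Schultz. GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems. *SIAM Journal on Scientific and Statistical Computing*, 7:856–869, 1986.
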